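# Tight Convergence of Zeroth-Order Fine-Tuning in Lazy Random Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

SubZero fine-tunes large language models (LLMs) from loss values alone. It perturbs each weight matrix inside a random rank-$r$ subspace that is redrawn every $F$ steps. Its existing analysis scales with the parameter dimension $d$ and credits only one step per subspace. In this paper, we determine the cost of this lazy update. If the curvature is bounded by a matrix $H$, we prove that SubZero reaches squared gradient norm $\epsilon$ in
$$\tilde O\big((\Gamma+F\Lambda)\Delta/\epsilon+\Gamma\sigma^2\Delta/\epsilon^2\big)$$
steps. Here $\Delta$ is the initial gap, $\sigma^2$ is the minibatch variance, $\Gamma=\operatorname{tr}H$, and $\Lambda$ is an explicit function of the layer-wise partial traces of $H$. The bound has no explicit dependence on $d$. In high dimension, we prove a matching worst-case lower bound on the noise-free term, valid even for methods that learn their subspaces. For $L$-smooth losses on equal-sized layers and subspace dimension $q$, the optimal number of steps is $\Theta(d(1+F/q)L\Delta/\epsilon)$. Finally, we introduce a shuffled reshaping that removes the partial traces from the rate. It can outperform every two-sided rank-$r$ method by a factor $r$, up to logarithms.

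## 1. Introduction

Backpropagation accounts for much of the memory used to fine-tune an LLM. Zeroth-order (ZO) optimizers such as MeZO [2] avoid it by estimating a directional derivative from two forward passes. SubZero, proposed by Yu et al. [1], restricts the perturbation of each layer to matrices $UZV^\top$. The small core $Z$ is redrawn at every step, whereas $U$ and $V$ are kept for $F$ steps. Typical values of $F$ are between 500 and 2000.

The main theorem of [1, Theorem 3] states that $T=O(d/\epsilon)$ steps suffice on a smooth nonconvex loss when $F$ is fixed. Its proof retains the decrease of only the first step in each subspace. The argument therefore supports a bound at the refresh points with $T=O(dFL\Delta/\epsilon)$, which is $F$ times the classical full-space bound. Meanwhile, full-space theory has replaced $dL$ by the trace of the curvature [2, 6–9]. To our knowledge, no such guarantee is available for lazy low-rank subspaces, and the optimal dependence on $F$ is unknown.

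**Contributions.** We settle the dependence on $F$ in high dimension and remove the explicit dependence on $d$. Table 1 compares the resulting bounds.

Firstly, we prove a dimension-free rate for SubZero that covers all iterates and minibatch noise (Theorem 1). The lazy update adds $F\Lambda$ to the full-space cost $\Gamma$, where $\Lambda$ is governed by partial traces of the curvature. Under the hypotheses of [1] and with equal-sized layers, the factor $dF$ becomes $d(1+F/q)$.

Secondly, we bound from below the number of subspace refreshes needed by any randomized method (Theorem 2). The bound matches Theorem 1 and shows that each structural term of $\Lambda$ is necessary. It also shows that $O(d/\epsilon)$ cannot hold uniformly in $F$.

Finally, we analyze a reshaping strategy, a topic left open in [1]. One random signed permutation per layer reduces $\Lambda$ to the best value possible with $r^2$ directions per layer (Theorem 3).

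**Table 1.** Steps needed for $\|\nabla f\|^2\le\epsilon$ with exact values, in units of $\Delta/\epsilon$. The largest layer has $d_{\max}$ entries, and $\Lambda_*\le\Lambda$ is defined in (5).

| Result | Subspaces | Bound |
|---|---|---|
| SubZero [1], LOZO [3] (refresh points) | lazy, low rank | $O(dFL)$ |
| Two-point method [8, 9] | full space | $O(\Gamma)$ |
| Xia and Yuan [10] | unrestricted | $\Omega(dL)$ |
| **Theorems 1 and 2**, $L$-smooth | lazy, rank $r$ | $\Theta(dL+FLd_{\max}/r^2)$ |
| **Theorems 1 and 2**, curvature $H$ | lazy, rank $r$ | $\tilde O(\Gamma+F\Lambda)$; worst case $\Omega(\Gamma+F\Lambda)$ |
| **Theorem 3** | lazy, shuffled | $\tilde O(\Gamma+F\Lambda_*)$ |

## 2. Related Work

**Zeroth-Order Fine-Tuning.** Classical rates for the two-point estimator are linear in $d$ [4, 5]. Effective-rank analyses replace this factor by a curvature trace [2, 6, 7], and our curvature assumption is the two-sided one of DPZero [7]. Akiyama [8] and Peng et al. [9] obtain $O(\Gamma\Delta/\epsilon)$ under weaker, pointwise conditions. These results concern fresh full-dimensional perturbations.

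**Random Subspace Optimization.** The closest lazy analysis is that of LOZO [3], which uses one-sided subspaces and whose noise-free term is also proportional to $dF$. Park et al. [11] compare perturbation patterns through their expected alignment. Omiya et al. [12] study freshly drawn Haar, Gaussian and coordinate sketches under matrix smoothness. AdaSub-ZO [13] learns its subspaces and improves the constant under a coverage condition, and SubZero+ [14] gives single-step guarantees for a multi-query estimator.

**Lower Bounds.** Carmon et al. [15] introduced the randomly rotated chain on which our construction rests. Xia and Yuan [10] proved that $\Omega(dL\Delta/\epsilon)$ exact values are needed in high dimension, and Peng et al. [9] treated a trace budget. Our mask serves the same purpose as the gate correction of [10]: it cancels the next link until the current one has been learned. Those works count queries, whereas we count subspaces, each of which may receive many more queries than its dimension.

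## 3. Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{S_p}$ for the Schatten norm, and $\|u\|_H^2=u^\top Hu$. The letters $c,C$ denote positive universal constants, and $\tilde O$ hides logarithms. The model has $l$ matrices $W_i\in\mathbb R^{m_i\times n_i}$, whose column-wise vectorizations are stacked into $x\in\mathbb R^d$. We set $d_i=m_in_i$ and $d_{\max}=\max_i d_i$. The rank satisfies $r\le n_{\min}:=\min_i\min\{m_i,n_i\}$, and $q=lr^2$.

**Zeroth-Order Optimization.** We minimize $f(x)=\mathbb E_\xi f(x;\xi)$ from $x_0=0$, where $\xi$ is a minibatch.

**Assumption 1.** Each $f(\cdot;\xi)$ is differentiable, and there is a nonzero $H\succeq0$ such that, for all $x,y,u,\xi$,
$$|\langle\nabla f(y;\xi)-\nabla f(x;\xi),u\rangle|\le\|y-x\|_H\|u\|_H.\tag{1}$$
Moreover, $\nabla f(x;\xi)$ has mean $\nabla f(x)$ and total variance at most $\sigma^2$, and $f(0)-\inf f\le\Delta$.

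Condition (1) holds when $-H\preceq\nabla^2f(\cdot;\xi)\preceq H$. Integrating it gives
$$|f(y;\xi)-f(x;\xi)-\langle\nabla f(x;\xi),y-x\rangle|\le\tfrac12\|y-x\|_H^2.\tag{2}$$
Both inequalities pass to $f$ by averaging. The setting of [1, Theorem 3] is the case $H=LI$, $\sigma=0$.

**Random Subspace Optimization.** SubZero runs $K$ epochs of $F$ steps, so $T=KF$. At the start of an epoch, it draws $U_i\in\mathbb R^{m_i\times r}$ and $V_i\in\mathbb R^{n_i\times r}$ by QR decomposition of independent standard Gaussian matrices. With the norm alignment of [1, Appendix], its projection matrix is
$$A=\operatorname{bdiag}\big(\tfrac{\sqrt{d_i}}{r}\,V_i\otimes U_i\big)\in\mathbb R^{d\times q},\qquad \mathbb E[AA^\top]=I.$$
For equal-sized layers, the alignment only rescales the learning rate $\eta$ and the perturbation scale $\tau$. Each step draws a fresh $z_t\sim\mathcal N(0,I_q)$ and a fresh $\xi_t$, and computes
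$$\rho_t=\frac{f(x_t+\tau Az_t;\xi_t)-f(x_t-\tau Az_t;\xi_t)}{2\tau},\qquad x_{t+1}=x_t-\eta\rho_tAz_t.\tag{3}$$

## 4. Methodology

We first identify the quantity that limits how long a subspace stays useful. We then modify the perturbation to reduce it.

### 4.1 Curvature Inside a Low-Rank Subspace

During an epoch, SubZero sees the curvature $B=A^\top HA$. The trace of $B$ controls the noise of a single step. The norm of $B$ controls how quickly the projected gradient changes over many steps.

Let $H_i$ be the diagonal block of $H$ for layer $i$, indexed by entries $(a,b)$ of $W_i$. Its two partial traces are
$$H_i^{\rm row}[a,a']=\sum_bH_i[(a,b),(a',b)],\qquad H_i^{\rm col}[b,b']=\sum_aH_i[(a,b),(a,b')].$$
We define $L=\|H\|$, $\Gamma=\operatorname{tr}H$, and
$$\Lambda=\max_i\max\Big\{L,\ \frac{\|H_i^{\rm row}\|}{r},\ \frac{\|H_i^{\rm col}\|}{r},\ \frac{\operatorname{tr}H_i}{r^2}\Big\}.\tag{4}$$
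Then $\Gamma/q\le\Lambda\le\max\{L,\Gamma/r\}$. Lemma 1 shows that $\operatorname{tr}B$ and $\|B\|$ are at most $\Gamma$ and $\Lambda$, up to logarithms.

The two middle terms of (4) come from the low-rank structure. Although $UZV^\top$ has $r^2$ free parameters, each of its columns ranges over only $r$ dimensions. Curvature concentrated in one column is therefore explored slowly.

### 4.2 Shuffled Reshaping

Yu et al. [1] reshape thin matrices into nearly square ones. We propose to randomize the assignment of entries as well, borrowing sign randomization from sketching [16].

Before training, draw an independent uniform signed permutation matrix $\Sigma_i\in\mathbb R^{d_i\times d_i}$ for each layer. Set $\Sigma=\operatorname{bdiag}(\Sigma_i)$ and replace $A$ by $\Sigma A$ in (3). Thus each layer forms $U_iZ_iV_i^\top$ as before, and then permutes its entries and flips their signs. The subspace dimension and the number of forward passes are unchanged. Like $Z_i$, the shuffle can be regenerated layer by layer from a seed. We will show that it replaces $\Lambda$ by
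$$\Lambda_*=\max\{L,\ \max_i\operatorname{tr}H_i/r^2\}.\tag{5}$$

## 5. Theoretical Analysis

We begin with the convergence of SubZero without shuffling.

**Theorem 1.** *Let Assumption 1 hold, let $\delta\in(0,1)$, and put*
$$p=\lceil\log(qK/\delta)\rceil+8,\qquad\bar\Gamma=3(1+2p/r)^2\Gamma,\qquad\bar\Lambda=25p^2\Lambda.$$
*If $0<\eta\le\frac1{100(\bar\Gamma+F\bar\Lambda)}$, there is an event $\mathcal G$ of probability at least $1-\delta$ such that*
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\,\frac1T\sum_{t=0}^{T-1}\|\nabla f(x_t)\|^2\Big]\le\frac{25\Delta}{\eta T}+170\,\eta\bar\Gamma\sigma^2+25\,\tau^2\bar\Gamma^2.\tag{6}$$
*Larger values of $\bar\Gamma,\bar\Lambda$ are also admissible. The logarithms disappear in two cases.*

**a)** *If $H=LI$, one may take $\bar\Gamma=dL$ and $\bar\Lambda=Ld_{\max}/r^2$, and $\mathcal G$ is the whole sample space.*

**b)** *If $H=\operatorname{bdiag}(J_i'\otimes J_i)$, with positive semidefinite factors of orders $n_i$ and $m_i$, and $r\ge p$, one may take $\bar\Gamma=27\Gamma$ and $\bar\Lambda=C\Lambda$.*

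The proof is in Appendix A.3. For $\epsilon\le L\Delta$, choose
$$\tau=\frac{\sqrt{\epsilon/75}}{\bar\Gamma},\qquad\eta=\min\Big\{\frac1{100(\bar\Gamma+F\bar\Lambda)},\ \frac{\epsilon}{510\,\bar\Gamma\sigma^2}\Big\}.$$
Then the right side of (6) is at most $\epsilon$ after
$$T=O\Big(\frac{(\bar\Gamma+F\bar\Lambda)\Delta}{\epsilon}+\frac{\bar\Gamma\sigma^2\Delta}{\epsilon^2}\Big)\tag{7}$$
steps. Up to logarithms, the lazy update is thus free whenever $F\le(\Gamma/\Lambda)(1+\sigma^2/\epsilon)$.

In the setting of [1] with equal-sized layers, (7) becomes $O(d(1+F/q)L\Delta/\epsilon)$, in expectation and over all iterates. In the normalization of [1], our perturbation scale is of order $\sqrt{\epsilon/(dq)}$ for $L=1$, which is $q$ times the scale allowed there.

Next, we ask whether another algorithm could use its subspaces better. A *lazy method* runs $K$ epochs. At the start of each, it chooses an arbitrary anchor $\bar x$ and a linear subspace $\mathcal S$ from a given family. It then makes at most $2F$ adaptive exact value queries in $\bar x+\mathcal S$. At the end it outputs any point.

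All choices may depend measurably on a random seed and on the earlier answers, and the rules above must hold for every sequence of answers. Memory and computation are unlimited. The method *succeeds* on a class if, for every $f$ in it, the output satisfies $\|\nabla f\|^2\le\epsilon$ with probability at least $1/2$. By Markov's inequality, SubZero succeeds if it is run for accuracy $\epsilon/4$ with $\delta=1/4$ and outputs a uniformly random iterate.

**Theorem 2.** *There are universal $c,C>0$ with the following property. Let $\Pi$ be an orthogonal projector of rank $k$, and suppose $\dim(\Pi\mathcal S)\le w$ for every admissible $\mathcal S$, where $w\ge1$. Assume*
$$L\Delta/\epsilon\ge C,\qquad k\ge C(L\Delta/\epsilon)\log(2kF).\tag{8}$$
*Every lazy method that succeeds under Assumption 1 with $H=L\Pi$ and $\sigma=0$ satisfies the following.*

**a)** $KF\ge c\,kL\Delta/\epsilon$.

**b)** *If $w\le ck$, then $K\ge c\,(k/w)\,L\Delta/\epsilon$.*

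The proof is in Appendix A.4. Part (a) is due to Xia and Yuan [10] and is included because our argument also yields it. Part (b) is the new statement. It does not follow from (a), since an epoch may contain far more than $w$ queries.

**Corollary 1.** *Let $\sigma=0$ and $L\Delta/\epsilon\ge C$.*

**a)** *Suppose $d_{\max}\ge C\max\{r^2,(L\Delta/\epsilon)\log(2dF)\}$. Among lazy methods whose subspaces project onto at most $r^2$ dimensions in each layer, the optimal number of steps on $L$-smooth functions is*
$$T=\Theta\big((d+Fd_{\max}/r^2)\,L\Delta/\epsilon\big),$$
*and SubZero attains it.*

**b)** *Let $H=L\Pi$, where $\Pi$ keeps an $a\times b$ corner in each of $l'$ layers and zeroes all other entries. Suppose (8) holds with $k=l'ab$, and $\Lambda\ge CL$. Every successful lazy method with subspaces $\{(U_iZ_iV_i^\top)_i:Z_i\in\mathbb R^{r\times r}\}$ needs*
$$T=\Omega\big((\Gamma+F\Lambda)\Delta/\epsilon\big),$$
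*however it chooses $U_i,V_i$. SubZero attains this bound when $r\ge p$, and is within a factor $O(p^2)$ otherwise.*

Taking $(a,b)=(m_i,1)$, $(1,n_i)$ or $(m_i,n_i)$ makes each of the last three terms of (4) dominant in turn. None of them can therefore be dropped. The partial traces are nevertheless a limitation of low-rank subspaces only, as the last theorem shows.

**Theorem 3.** *Let $\delta\in(0,1)$ and $p'=\lceil\log(6d/\delta)\rceil$. With probability at least $1-\delta$ over $\Sigma$, the guarantee (6) holds for shuffled SubZero with $\Lambda$ replaced by*
$$\max\Big\{1,\ \frac{6p'r}{n_{\min}}+\frac{3p'^2}{r}\Big\}\,\Lambda_*.$$
*This is at most $9p'^2\Lambda_*$ in general, and at most $9\Lambda_*$ if $p'^2\le r\le n_{\min}/p'$.*

The proof is in Appendix A.5. Apply Theorem 2(b) to a projector inside one layer, with $w=r^2$. It shows that, in the worst case, no method with $r^2$ directions per layer can improve on $\Lambda_*$.

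For a strict separation, take one $m\times n$ layer, let $H=L\Pi$ with $\Pi$ keeping one column, and let $m,F\ge r^2$. In the regime of Corollary 1(b), every two-sided rank-$r$ method needs $\Omega(FmL\Delta/(r\epsilon))$ steps. Shuffled SubZero needs only $\tilde O(FmL\Delta/(r^2\epsilon))$.

## 6. Conclusion

We have shown that lazy low-rank subspaces add $F\Lambda$ to the trace cost of ZO optimization, and that this addition is unavoidable in the worst case. Shuffled reshaping removes the part of $\Lambda$ caused by the low-rank structure.

**Limitation.** The lower bounds require the high-dimensional regime (8) and concern scaled projectors $H$. We do not claim that $\Lambda$ is sharp for every individual $H$, or that the noise term is optimal. Assumption 1 is stronger than the pointwise conditions available for full-space methods [8, 9]. Our rates match the full-space query count for moderate $F$ but do not reduce it. We have not evaluated shuffled reshaping experimentally.

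## References

[1] Z. Yu, P. Zhou, S. Wang, J. Li, M. Tian, H. Huang. Zeroth-order fine-tuning of LLMs in random subspaces. ICCV, 2025. arXiv:2410.08989.

[2] S. Malladi et al. Fine-tuning language models with just forward passes. NeurIPS, 2023.

[3] Y. Chen et al. Enhancing zeroth-order fine-tuning for language models with low-rank structures. arXiv:2410.07698.

[4] Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. Found. Comput. Math., 2017.

[5] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.

[6] P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. COLT, 2023.

[7] L. Zhang et al. DPZero: Private fine-tuning of language models without backpropagation. ICML, 2024.

[8] S. Akiyama. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907.

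[9] Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550.

[10] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

[11] S. Park et al. Elucidating subspace perturbation in zeroth-order optimization: Theory and practice at scale. arXiv:2501.19099.

[12] G. Omiya, P.-L. Poirion, A. Takeda. Randomized subspace Nesterov accelerated gradient. arXiv:2605.00740.

[13] C. Tong, L. Chen. Zeroth-order fine-tuning of LLMs in learnable low-rank subspaces. arXiv:2610.15225.

[14] Z. Yu et al. SubZero+: Memory-efficient adaptive zeroth-order LLM fine-tuning in random subspaces. arXiv:2608.15665.

[15] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[16] N. Ailon, B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. SIAM J. Comput., 2009.

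[17] A. Buchholz. Operator Khintchine inequality in non-commutative probability. Math. Ann., 2001; and Optimal constants in Khintchine type inequalities for fermions, Rademachers and q-Gaussian operators. Bull. Pol. Acad. Sci. Math., 2005.

[18] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Rev., 2011.

[19] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

[20] J. Tropp. A comparison principle for functions of a uniformly random subspace. Probab. Theory Relat. Fields, 2012.

[21] A. Bandeira, K. Lucca, P. Nizić-Nikolac, R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. arXiv:2412.18468.

[22] S. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.

## Appendix A. Proofs

### A.1 Standard Facts

Throughout, $p\ge1$ is an integer.

**(F1) Noncommutative Khintchine inequality [17].** For fixed rectangular matrices $C_j$ and independent standard Gaussian or Rademacher variables $g_j$,
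$$\mathbb E\Big\|\sum_jg_jC_j\Big\|_{S_{2p}}^{2p}\le p^p\Big[\operatorname{tr}\Big(\sum_jC_jC_j^\top\Big)^p+\operatorname{tr}\Big(\sum_jC_j^\top C_j\Big)^p\Big].$$
Here $\operatorname{tr}(M)^p$ means the trace of $M^p$, and we have used $(2p-1)!!\le p^p$.

**(F2) Uniform unit vectors.** If $v$ is uniform on the unit sphere of $\mathbb R^n$, then $\Pr(v_1>t)\le e^{-nt^2/2}$ for $t\ge0$. For $s\le n$,
$$\mathbb E\big[(v_1^2+\dots+v_s^2)^p\big]=\prod_{j=0}^{p-1}\frac{s+2j}{n+2j}\le\Big(\frac{s+2p-2}{n}\Big)^p.$$

**(F3) Gaussian norms [18, Section 10].** Let $J\succeq0$ and let $G$ be standard Gaussian with $r$ columns. The $L^{2p}$ norm of $\|J^{1/2}G\|$ is at most $\sqrt{\operatorname{tr}J}+\sqrt{r\|J\|}+C\sqrt{p\|J\|}$. This combines Gordon's bound with Gaussian concentration.

**(F4) Sampling without replacement [19, Theorem 4].** The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement.

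### A.2 Curvature of a Random Subspace

The next proof combines the Gaussian comparison of [20] with the iterated Khintchine method described in [21].

**Lemma 1.** *Let $B=A^\top HA$.*

**a)** *For fixed $M\succeq0$, the $L^p$ norm of $\operatorname{tr}(A^\top MA)$ is at most $(1+2(p-1)/r)^2\operatorname{tr}M$.*

**b)** $\mathbb E\|B\|^p\le4q(9p^2\Lambda)^p$.

**c)** *If $H=\operatorname{bdiag}(J_i'\otimes J_i)$ and $p\le r$, then $\mathbb E\|B\|^p\le q(C\Lambda)^p$.*

*Proof.* **a)** Let $U\in\mathbb R^{m\times r}$ be an orthonormal basis of a uniform random subspace, and let $J\succeq0$. Expand $J$ in its eigenvectors. By (F2) and Minkowski's inequality, the $L^p$ norm of $\frac mr\operatorname{tr}(U^\top JU)$ is at most $(1+2(p-1)/r)\operatorname{tr}J$.

For the diagonal block $M_i$, we have
$$\operatorname{tr}\big[(V_i\otimes U_i)^\top M_i(V_i\otimes U_i)\big]=\operatorname{tr}(U_i^\top JU_i),\qquad J=\sum_{v}(v\otimes I)^\top M_i(v\otimes I),$$
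where $v$ runs over the columns of $V_i$. Also $\operatorname{tr}J=\operatorname{tr}(V_i^\top M_i^{\rm col}V_i)$. Apply the previous bound to $U_i$ conditionally on $V_i$, and then to $V_i$. Summing over layers by Minkowski's inequality proves (a).

**b)** The norm $\|B\|$ depends only on the ranges of $U_i,V_i$. We may therefore take them to be the polar factors of the Gaussian matrices $G_i,G_i'$ from which they were generated.

For a standard Gaussian $G\in\mathbb R^{m\times r}$, the polar factor $U$ is independent of $G^\top G$. By rotation invariance, $\mathbb E[G\mid U]=r^{-1}\mathbb E\|G\|_{S_1}\,U$. Hölder's inequality gives
$$\mathbb E\|G\|_{S_1}\ge\frac{(\mathbb E\|G\|_{S_2}^2)^{3/2}}{(\mathbb E\|G\|_{S_4}^4)^{1/2}}=\frac{mr}{\sqrt{m+r+1}}\ge r\sqrt{m/3}.$$
Put $X=r^{-1}H^{1/2}\operatorname{bdiag}(G_i'\otimes G_i)$. Given all the polar factors, its conditional mean is $H^{1/2}A$ times a diagonal matrix with entries at least $1/3$. Jensen's inequality yields
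$$\mathbb E\|B\|^p\le9^p\,\mathbb E\|X\|^{2p}.\tag{9}$$

Write $X=\sum_{\alpha,\beta}g_\alpha g'_\beta C_{\alpha\beta}$, where $\alpha=(i,a,u)$ indexes the entries of the $G_i$ and $\beta=(i',b,u')$ those of the $G_{i'}'$. With standard basis vectors $e_{iab}\in\mathbb R^d$ and $\tilde e_{iuu'}\in\mathbb R^q$,
$$C_{\alpha\beta}=\mathbf 1_{\{i=i'\}}\,r^{-1}H^{1/2}e_{iab}\tilde e_{iuu'}^\top.$$
The two traces in (F1) are the $2p$-th powers of the $S_{2p}$ norms of the block row and the block column formed by the $C_j$. Applying (F1) first to $g$ and then to $g'$ therefore gives
$$\mathbb E\|X\|^{2p}\le p^{2p}\sum_Y\|Y\|_{S_{2p}}^{2p}.$$
Here $Y$ runs over the four block matrices of the $C_{\alpha\beta}$ in which each of $\alpha,\beta$ indexes either block rows or block columns. Each has $\|Y\|_{S_2}^2=\Gamma$. Their spectral norms are as follows.

- If both index columns, then $YY^\top=H$, so $\|Y\|^2=L$.
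- If both index rows, then $Y^\top Y=\operatorname{bdiag}(r^{-2}\operatorname{tr}H_i\cdot I_{r^2})$, so $\|Y\|^2=\max_i\operatorname{tr}H_i/r^2$.
- Suppose $\alpha$ indexes rows and $\beta$ indexes columns. Blocks of $Y^\top Y$ between different layers vanish. The block between $(i,b,u')$ and $(i,\tilde b,\tilde u')$ is $r^{-2}H_i^{\rm col}[b,\tilde b]\sum_u\tilde e_{iuu'}\tilde e_{iu\tilde u'}^\top$. Up to reordering and zero padding, $Y^\top Y$ is thus $\operatorname{bdiag}(r^{-2}H_i^{\rm col}\otimes I_r\otimes\omega\omega^\top)$, with $\omega=\operatorname{vec}(I_r)$. Since $\|\omega\|^2=r$, we get $\|Y\|^2=\max_i\|H_i^{\rm col}\|/r$.
- Symmetrically, the last case gives $\|Y\|^2=\max_i\|H_i^{\rm row}\|/r$.

Hence $\|Y\|_{S_{2p}}^{2p}\le\Gamma\Lambda^{p-1}\le q\Lambda^p$ in every case. Together with (9), this proves (b).

**c)** Let $\lambda(J)=\max\{\|J\|,\operatorname{tr}J/r\}$. For this $H$, definition (4) reads $\Lambda=\max_i\lambda(J_i')\lambda(J_i)$. Moreover,
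$$\|X\|=\max_ir^{-1}\|J_i'^{1/2}G_i'\|\,\|J_i^{1/2}G_i\|.$$
By (F3), independence and $p\le r$, we obtain $\mathbb E\|X\|^{2p}\le\sum_i(C\lambda(J_i')\lambda(J_i))^p$. Now apply (9). ∎

### A.3 Convergence

We first fix the subspace and then average over it. Within an epoch, the iterates depend on $A$, so $\mathbb E[AA^\top]=I$ can be used only at the starting point. We compare every gradient with the starting one, as in drift analyses of local SGD [22].

**Lemma 2.** *Fix $x$ and $A$ with $\operatorname{tr}B\le\bar\Gamma$ and $\max\{L,\|B\|\}\le\bar\Lambda$. Assume $\eta(\bar\Gamma+F\bar\Lambda)\le1/100$. Set*
$$a=A^\top\nabla f(x),\quad s^2=\mathbb E_\xi\|A^\top(\nabla f(x;\xi)-\nabla f(x))\|^2,\quad\gamma=\eta\bar\Gamma,\quad\beta=\tau\bar\Gamma.$$
*The steps (3) started at $x_0=x$ satisfy, for $0\le t<F$,*
$$\mathbb E[f(x_{t+1})-f(x_t)]\le\eta\big(-\tfrac16\|a\|^2+\beta^2+7\gamma s^2\big),\tag{10}$$
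$$\mathbb E\|\nabla f(x_t)\|^2\le2\|\nabla f(x)\|^2+\tfrac1{400}(\|a\|^2+\beta^2)+\tfrac12\gamma s^2.\tag{11}$$

*Proof.* Write $x_t=x+Ay_t$, $u_t=A^\top\nabla f(x_t)$ and $\tilde u_t=A^\top\nabla f(x_t;\xi_t)$. Put
$$Q=\|a\|^2+\beta^2,\qquad R=\bar\Lambda\max_{t\le F}\mathbb E\|y_t\|_B^2.$$
Applying (1) with test vectors in the range of $A$, and then with arbitrary test vectors, gives
$$\mathbb E\|u_t-a\|^2\le R,\qquad\mathbb E\|\tilde u_t\|^2\le2(\|a\|^2+s^2+R),\qquad\mathbb E\|\nabla f(x_t)-\nabla f(x)\|^2\le R.\tag{12}$$

By (2), $\rho_t=\langle\tilde u_t,z_t\rangle+e_t$ with $|e_t|\le\frac\tau2\|z_t\|_B^2$. A standard Gaussian $z$ satisfies $\mathbb E\|z\|_B^4\le3\bar\Gamma^2$ and $\mathbb E\|z\|_B^6\le15\bar\Gamma^3$. It also satisfies
$$\mathbb E[\langle u,z\rangle^2\|z\|_B^2]=\|u\|^2\operatorname{tr}B+2u^\top Bu\le3\bar\Gamma\|u\|^2.$$
Conditionally on the past, $\rho_tz_t$ has mean $u_t+b_t$, where $b_t$ is the conditional mean of $e_tz_t$. For a unit vector $v$, Cauchy–Schwarz gives $\langle b_t,v\rangle^2\le\frac{\tau^2}4\mathbb E\|z\|_B^4$, so $\|b_t\|\le\beta$. Furthermore,
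$$\mathbb E[\rho_t^2\|z_t\|_B^2]\le6\bar\Gamma\,\mathbb E\|\tilde u_t\|^2+\tfrac{15}2\bar\Gamma\beta^2\le12\bar\Gamma(Q+R+s^2).\tag{13}$$
The same estimates, applied one step at a time, show that $R$ is finite.

Split $y_t=-\eta\sum_{j<t}\rho_jz_j$ into its conditional means and a martingale. We have $\mathbb E\|u_j+b_j\|^2\le3(Q+R)$, and the martingale increments are orthogonal in the $B$ inner product. Therefore
$$\mathbb E\|y_t\|_B^2\le6\eta^2F^2\bar\Lambda(Q+R)+24\eta^2F\bar\Gamma(Q+R+s^2).$$
With $\alpha=\eta F\bar\Lambda$, this says
$$R\le(6\alpha^2+24\alpha\gamma)(Q+R)+24\alpha\gamma s^2.$$
Since $\alpha+\gamma\le0.01$, we have $6\alpha^2+24\alpha\gamma\le12(\alpha+\gamma)^2\le0.0012$ and $24\alpha\le0.24$. Rearranging gives
$$R\le Q/800+\gamma s^2/4.\tag{14}$$
Inequality (11) follows from (12) and (14).

Finally, (2) and (13) give
$$\mathbb E[f(x_{t+1})-f(x_t)]\le-\eta\,\mathbb E\langle u_t,u_t+b_t\rangle+6\eta\gamma(Q+R+s^2).$$
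Use $\langle u_t,u_t+b_t\rangle\ge\frac12\|u_t\|^2-\frac12\beta^2$ and $\mathbb E\|u_t\|^2\ge\frac12\|a\|^2-R$. The right side is then at most
$$\eta\big[-\tfrac14\|a\|^2+\tfrac12\beta^2+0.06\,Q+0.56\,R+6\gamma s^2\big].$$
Substituting (14) proves (10). ∎

**Proof of Theorem 1.** Call $A$ *good* if $\operatorname{tr}B\le\bar\Gamma$ and $\|B\|\le\bar\Lambda$. By Lemma 1 and Markov's inequality,
$$\Pr(A\text{ is not good})\le(1+4q)e^{-p}\le\delta/(500K).$$
In case (b), use Lemma 1(c) in place of Lemma 1(b). In case (a), $\operatorname{tr}B=dL$ and $\|B\|=Ld_{\max}/r^2$ exactly, so every $A$ is good.

Let $\mathcal G$ be the event that all $K$ projection matrices are good. Consider an auxiliary run that uses the same randomness but stays still during every epoch that is not good. It agrees with SubZero on $\mathcal G$, so it suffices to bound its average squared gradient.

For a fixed vector $g$, we have $\mathbb E\|A^\top g\|^2=\|g\|^2$. Lemma 1(a) with exponent 2 bounds the $L^2$ norm of $\|A^\top g\|^2$ by $9\|g\|^2$. Since $9/\sqrt{500}<1/2$, Cauchy–Schwarz gives
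$$\tfrac12\|g\|^2\le\mathbb E\big[\mathbf 1_{\rm good}\|A^\top g\|^2\big]\le\|g\|^2.$$
Each $A$ is independent of the starting point of its epoch, so also $\mathbb E[\mathbf 1_{\rm good}s^2]\le\sigma^2$.

Put $D_j=\mathbb E\|\nabla f(x_{jF})\|^2$. Summing (10) over epoch $j$ and averaging over $A$ yields
$$\mathbb E[f(x_{(j+1)F})-f(x_{jF})]\le\eta F\big(-\tfrac1{12}D_j+\beta^2+7\gamma\sigma^2\big).$$
Telescoping gives
$$\frac1K\sum_{j=0}^{K-1}D_j\le12\Big(\frac\Delta{\eta T}+\beta^2+7\gamma\sigma^2\Big).$$
By (11), every iterate in epoch $j$ satisfies
$$\mathbb E\|\nabla f(x_t)\|^2\le(2+\tfrac1{400})D_j+\tfrac1{400}\beta^2+\tfrac12\gamma\sigma^2.$$
Combining the last two displays proves (6). ∎

### A.4 Lower Bound

We modify the chain of [15] so that a link stays invisible until the preceding direction has been located up to a constant angle.

Fix a smooth nondecreasing $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let
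$$\Psi(t)=\phi(t-2),\qquad\Phi(t)=40(\arctan t+\pi/2).$$
Then $\Phi,\Phi'>0$ everywhere, and $\Phi'\ge4$ on $[-1,3]$.

Let $v_1,\dots,v_N\in\mathbb R^k$ be orthonormal. For $x\in\mathbb R^k$, define
$$t_j=\langle v_j,x\rangle,\qquad x^{(j)}=x-\sum_{i<j}t_iv_i,\qquad E_j=\sum_{i=j}^N(t_i-1)_+^2.$$
With the convention $\Psi(t_0)=1$ and a constant $D\ge1$ chosen below, set
$$M_j=\phi(\|x^{(j)}\|-D)\,(1-\phi(2E_j)),\qquad g_j=\Psi(t_{j-1})\,M_j\,(\Phi(t_j)-\Phi(0)),$$
$$G=\sum_{j=1}^N\big[\Psi(t_{j-1})\Phi(t_j)-g_j\big].$$
Where the mask $M_j$ equals 1, the $j$-th summand is $\Psi(t_{j-1})\Phi(0)$. The hard function is
$$h(x)=\tfrac12\|x\|^2-\chi(x)G(x),\qquad\chi(x)=1-\phi(\|x\|/\varrho-1).$$

**Lemma 3.** *There are universal constants $D,C_2\ge1$ and a radius $\varrho\in[\sqrt N,C_2\sqrt N]$ such that $\nabla h$ is $C_2$-Lipschitz, $h(0)-\inf h\le C_2N$, and $\|\nabla h(x)\|\ge1$ whenever $\|x\|\ge\varrho$ or $t_N\le1$.*

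*Proof.* The support of $g_j$ lies in the closed set
$$\Omega_j=\{x:\ t_{j-1}\ge2,\ E_j\le\tfrac12,\ \|x^{(j)}\|\ge D\},$$
with the first condition omitted for $j=1$. These sets are pairwise disjoint, because $t_{j'-1}\ge2$ and $j'>j$ imply $E_j\ge1$. Thus at most one $g_j$ is nonzero near any point.

The gradient of $E_j$ is 2-Lipschitz and has norm $2\sqrt{E_j}$. The factor $\phi(2E_j)$ varies only where $E_j\le1/2$. The factor $\phi(\|x^{(j)}\|-D)$ varies only where $\|x^{(j)}\|\ge1$. Hence one universal constant $C_0$, independent of $D,N,k$, bounds the absolute value, the gradient norm and the gradient Lipschitz constant of every $g_j$ and every $\Psi(t_{j-1})\Phi(t_j)$. Set $D=2C_0+1$.

Each $t_j$ appears in at most two terms of $\sum_j\Psi(t_{j-1})\Phi(t_j)$. For a universal $C_1$, we therefore have
$$|G|\le C_1N,\qquad\|\nabla G\|\le C_1\sqrt N,\qquad\operatorname{Lip}(\nabla G)\le C_1,$$
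and also $\|\nabla\chi\|\le C_1/\varrho$ and $\operatorname{Lip}(\nabla\chi)\le C_1/\varrho^2$. Take $\varrho=(C_1+C_1^2+1)\sqrt N$. The product rule gives
$$\operatorname{Lip}(\nabla h)\le1+C_1+3C_1^2,\qquad\|\nabla(\chi G)\|\le\varrho-\sqrt N.$$
The second bound shows that $\|\nabla h(x)\|\ge1$ for $\|x\|\ge\varrho$. Also $h(0)-\inf h\le2C_1N$.

Now let $\|x\|<\varrho$ and $t_N\le1$, so that $\chi=1$ near $x$. There are two cases.

*Case 1: $x\in\Omega_j$ for some $j$.* Then $t_i<2$ for all $i\ge j$, so the summands of $G$ after the $j$-th vanish near $x$. Near $x$, the earlier summands depend only on $t_1,\dots,t_{j-1}$, so their gradients are orthogonal to $x^{(j)}$. The derivative of $h$ along $x^{(j)}/\|x^{(j)}\|$ is thus at least $\|x^{(j)}\|-2C_0\ge1$.

*Case 2: $x$ lies in no $\Omega_j$.* All $g_j$ vanish near $x$. Let $j$ be the first index with $t_j<3$, so that $\Psi(t_{j-1})=1$. Since $\Psi'$ and $\Phi$ are nonnegative,
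$$\langle\nabla h(x),v_j\rangle\le t_j-\Phi'(t_j)\le-1.$$
The last inequality is immediate for $t_j\le-1$, and follows from $\Phi'\ge4$ for $t_j\in[-1,3]$. ∎

For $1\le i<N$, let $G^{[i]}$ be the function $G$ built from $v_1,\dots,v_i$ alone. With the same $\chi$, define
$$h_i=\tfrac12\|x\|^2-\chi\cdot\big(G^{[i]}+\Psi(t_i)\Phi(0)\big).$$
Given $x$ and $v_1,\dots,v_{i-1}$, the value $h_i(x)$ depends on the remaining vectors only through $t_i$. Put $\kappa=1/(D+2)$.

**Lemma 4.** *We have $h(x)=h_i(x)$ if $\|x\|\ge2\varrho$, or if*
$$t_j\le1\ \text{ for all }j>i\qquad\text{and}\qquad|t_i|\le\kappa\|x^{(i)}\|.\tag{15}$$

*Proof.* In the first case, $\chi(x)=0$. Under (15), the first $i$ summands of $G$ agree with those of $G^{[i]}$, the summands with $j\ge i+2$ vanish, and $E_{i+1}=0$.

If $t_i\le2$, the $(i+1)$-th summand is $0=\Psi(t_i)\Phi(0)$. If $t_i>2$, then
$$\|x^{(i+1)}\|\ge\|x^{(i)}\|-t_i\ge(D+1)t_i\ge D+1.$$
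So $M_{i+1}=1$, and the summand again equals $\Psi(t_i)\Phi(0)$. ∎

**Lemma 5.** *Let $k\ge2N\ge4$ and $s=\lfloor\kappa^2k/17\rfloor\ge1$. Suppose an algorithm makes $Q$ value queries, divided in advance into at most $N-1$ consecutive groups. Suppose that, whatever the answers, the queries of each group span at most $s$ dimensions. For a uniformly random frame $(v_j)$, the output $\hat x$ satisfies*
$$\Pr\big(\|\nabla h(\hat x)\|<1\big)\le(Q+1)N\,e^{-k/(16\varrho^2)}+Ne^{-s}.$$

*Proof.* Fix the seed. Consider the simulated run in which the queries of group $i$ are answered by $h_i$. In this run, those queries depend only on $v_1,\dots,v_i$, and the output depends only on $v_1,\dots,v_{N-1}$.

Given its predecessors, $v_j$ is uniform on the unit sphere of a space of dimension at least $k/2$. Let $x$ be a query of group $i<j$. By (F2), the probability that $\|x\|<2\varrho$ and $t_j>1$ is at most $e^{-k/(16\varrho^2)}$. The same bound holds for the output with $j=N$.

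Next, condition on $v_1,\dots,v_{i-1}$, which fixes all answers before group $i$. Apply Gram–Schmidt, in order, to the residuals $x^{(i)}$ of the queries of group $i$. Pad the result to $s$ orthonormal vectors $e_1,\dots,e_s$ orthogonal to $v_1,\dots,v_{i-1}$.

An answer depends on $v_i$ only through $t_i=\langle v_i,x^{(i)}\rangle$. Hence $e_a$ is determined by $\langle v_i,e_1\rangle,\dots,\langle v_i,e_{a-1}\rangle$. By induction and rotation invariance, the remaining component of $v_i$, given these numbers, is uniform on a sphere in the remaining orthogonal complement. The vector $(\langle v_i,e_a\rangle)_{a\le s}$ is therefore distributed as the first $s$ coordinates of a uniform unit vector in dimension $k-i+1\ge k/2$.

Let $Y$ be its squared norm. By (F2),
$$\mathbb EY^s\le(6s/k)^s\le(\kappa^2/e)^s,$$
so $\Pr(Y>\kappa^2)\le e^{-s}$. When $Y\le\kappa^2$, Cauchy–Schwarz gives the second condition of (15) for every query in the group.

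Take a union bound over all these exceptional events. Outside them, Lemma 4 and induction over the queries show that the simulated run equals the true run on $h$. The output then has $\|\hat x\|\ge2\varrho$ or $t_N\le1$, and Lemma 3 applies. ∎

**Proof of Theorem 2.** Identify the range of $\Pi$ with $\mathbb R^k$, and set
$$\lambda=\frac{2C_2\sqrt\epsilon}{L},\qquad N=\Big\lfloor\frac{L\Delta}{4C_2^2\epsilon}\Big\rfloor,\qquad f(x)=\frac{L\lambda^2}{C_2}\,h(\Pi x/\lambda).$$
By Lemma 3, $f$ satisfies Assumption 1 with $H=L\Pi$ and $\sigma=0$. Its gradient norm is $2\sqrt\epsilon\,\|\nabla h(\Pi x/\lambda)\|$. A method for $f$ thus induces a method for $h$, and the induced queries of one epoch span at most $w+1$ dimensions. We may assume that each epoch has exactly $2F$ queries. For large $C$, condition (8) gives $k\ge2N\ge4$, and $s$ is of order $k$.

Lemma 5 applies in either of two situations:

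- If $2KF\le(N-1)s$, form groups of $s$ queries.
- If $w+1\le s$ and $K\le(N-1)\lfloor s/(w+1)\rfloor$, form groups of $\lfloor s/(w+1)\rfloor$ epochs.

In both, $Q=2KF\le2k^2F$. The success probability, averaged over frames, is then at most
$$3k^3F\,e^{-k/(16C_2^2N)}+ke^{-s}.$$
By (8), this is less than $1/2$ for large $C$. Some fixed frame therefore defeats the method.

Consequently, a successful method has $2KF>(N-1)s$. If $w+1\le s$, it also has
$$K>(N-1)\lfloor s/(w+1)\rfloor\ge(N-1)s/(4w).$$
Since $N-1$ is of order $L\Delta/\epsilon$ and $s$ is of order $k$, both claims follow for small enough $c$. ∎

**Proof of Corollary 1.** **a)** Apply Theorem 2(a) with $\Pi=I$. Apply Theorem 2(b) with $w=r^2$ and $\Pi$ the projector onto the largest layer. Both classes consist of $L$-smooth functions, and the maximum of the two bounds is at least half their sum. Theorem 1(a) gives the upper bound.

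**b)** The $a\times b$ corner of $U_iZ_iV_i^\top$ ranges over at most $\min\{a,r\}\min\{b,r\}$ dimensions. We may thus take $w=l'\min\{a,r\}\min\{b,r\}$. Direct evaluation of (4) gives
$$\Gamma=Lk,\qquad\Lambda=L\max\{1,a/r\}\max\{1,b/r\}=Lk/w.$$
The two parts of Theorem 2 give the lower bound. This $H$ has the form required in Theorem 1(b), which gives the upper bound for $r\ge p$. For $r<p$, use the general statement of Theorem 1. ∎

### A.5 Shuffled Reshaping

**Proof of Theorem 3.** Shuffled SubZero is plain SubZero applied to $x\mapsto f(\Sigma x)$. That function satisfies Assumption 1 with $\tilde H=\Sigma^\top H\Sigma$. The quantities $L,\Gamma,\Delta,\sigma$, the block traces and the gradient norms are unchanged. It remains to bound the partial traces of $\tilde H$.

Fix a layer. Let $\pi$ be its permutation and $\zeta_{ab}$ its signs. Then $\tilde H_i^{\rm col}=X^\top X$, where
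$$X=\sum_{a,b}\zeta_{ab}C_{ab},\qquad C_{ab}=\big(e_a\otimes H_i^{1/2}e_{\pi(a,b)}\big)e_b^\top.$$
The matrix $\sum_{a,b}C_{ab}C_{ab}^\top$ is block diagonal with blocks $H_i^{1/2}P_aH_i^{1/2}$, where the $P_a$ are coordinate projectors summing to $I$. Its norm is at most $L$, and its trace is $\operatorname{tr}H_i\le d_iL$. The matrix $\sum_{a,b}C_{ab}^\top C_{ab}$ is diagonal, with entries
$$\theta_b=\sum_aH_i[\pi(a,b),\pi(a,b)].$$

Each $\theta_b$ is a sum of $m_i$ samples drawn without replacement from the diagonal of $H_i$, whose entries lie in $[0,L]$. By (F4) and the inequality $e^u\le1+2u$ on $[0,1]$,
$$\mathbb Ee^{\theta_b/L}\le\exp\big(2\operatorname{tr}H_i/(n_iL)\big).$$
Except with probability $n_ie^{-p'}$, all $\theta_b$ are therefore at most $\theta:=2\operatorname{tr}H_i/n_i+p'L$.

For such a permutation, (F1) applied to the signs gives $\mathbb E\|X\|^{2p'}\le2d_i(p'\theta)^{p'}$. By Markov's inequality, $\|X\|^2\le3p'\theta$ except with a further probability $2d_ie^{-p'}$. On this event,
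$$\frac{\|\tilde H_i^{\rm col}\|}{r}\le\frac{6p'r}{n_i}\cdot\frac{\operatorname{tr}H_i}{r^2}+\frac{3p'^2}{r}L\le\Big(\frac{6p'r}{n_{\min}}+\frac{3p'^2}{r}\Big)\Lambda_*.$$
The same argument bounds $\tilde H_i^{\rm row}$. A union bound over both sides of all layers gives failure probability at most $6de^{-p'}\le\delta$. Applying Theorem 1 conditionally on $\Sigma$ completes the proof. ∎
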